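# Learning past the Noise Rate under Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels are flipped with unknown probabilities at most $\eta<1/2$ (Massart noise), efficient distribution-free learners guarantee error $\eta+\epsilon$, however small the Bayes error $R^*$ is. Lower bounds for boosting and for halfspaces show that this barrier is real. We prove that expansion removes it. If two views satisfy an expansion inequality up to a risk level $r>\eta$, any Massart weak learner can be boosted to error $R^*+\epsilon$ in polynomial time, and no level $r<\eta$ suffices for black-box boosting. Under this condition halfspaces are learnable to Bayes error with no margin and arbitrary marginals. Given a weak initial classifier, the same holds under unbounded Tsybakov noise. The idea also works with a single view. Origin-centered quadrics of constant bias are learnable to error $R^*+\epsilon$ under Gaussian marginals and constant Massart noise in time $\mathrm{poly}(d/\epsilon)$, where the previous bound was $d^{\widetilde O(1/\epsilon^2)}$.

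## 1 Introduction

In learning with Massart noise [24], the label of each instance is flipped with a probability that may depend on the instance but is at most $\eta<1/2$. Tsybakov noise [28] also lets this probability approach $1/2$ on a small set. In both models, polynomially many examples suffice to come within $\epsilon$ of the Bayes error $R^*$. The open problem is to find conditions under which this can be done in polynomial *time*.

Some condition is needed. Halfspaces can be learned efficiently to error $\eta+\epsilon$ [10], and so can every class with a weak learner [11]. No efficient black-box booster does substantially better [11], and for halfspaces constant error is cryptographically hard to avoid even when $R^*=o(1)$ [14]. The known ways around these bounds are narrow. They concern halfspaces under log-concave or similar marginals, or two views that are conditionally independent or nearly so.

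Wang and Zhou [29] studied a different resource, the number of labels in two-view active learning. They assume that the *contention points*, where the two classifiers disagree, have mass at least $\alpha$ times that of the points where both are wrong. A fixed, coarse accuracy on the contention points then reduces the total error by a constant factor. Coarse accuracy on a chosen region is exactly what efficient Massart learners provide. We develop this observation into the following results.

- We give a two-view booster that reaches error $R^*+\epsilon$ in polynomial time whenever the Wang–Zhou inequality holds for classifiers of risk at most $r$, for some $r>\eta$. It requests $\widetilde O(\log^2\frac1\epsilon)$ labels.

- We obtain polynomial-time learning of halfspaces to Bayes error under expansion, with no margin and no restriction on the marginals. This holds for Massart noise and, given an initial classifier or balanced labels, for every Tsybakov exponent.

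- With a single view, we prove an expansion inequality for origin-centered quadrics in Gaussian space. It gives a proper polynomial-time Massart learner for this nonlinear class.

- We show that the threshold $r=\eta$ is sharp for black-box boosting. We also show that, under the Learning with Errors (LWE) assumption, our two-view guarantee cannot be obtained from either view alone.

Sections 2 and 3 review earlier work and fix notation. Section 4 defines the expansion condition. Sections 5 and 6 treat learning with and without a second view. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Related Work

Diakonikolas, Gouleakis and Tzamos [10] learned Massart halfspaces to error $\eta+\epsilon$ under arbitrary marginals. Later work made the learner proper [7] and removed its dependence on bit complexity using Forster transforms [15, 17]. Diakonikolas et al. [11] reached $\eta+\epsilon$ by boosting and proved this optimal for black-box boosters. For halfspaces, error below $\eta$ is hard for statistical query algorithms [25], and error below a constant multiple of $\eta$ is hard under LWE [14].

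Error $R^*+\epsilon$ is achievable in polynomial time for homogeneous halfspaces under isotropic log-concave marginals, with Massart noise [16] or Tsybakov noise [12]. For Gaussian halfspaces whose smaller class has mass $\rho$, the time for constant $\eta$ is $d^{O(\log(1/\rho))}\mathrm{poly}(1/\epsilon)$, with a matching statistical query bound [13]. For quadrics, the best bound we know is the agnostic one, $d^{\widetilde O(1/\epsilon^2)}$ [21, 19, 26].

Co-training was introduced by Blum and Mitchell [4]. Halfspaces can be co-trained efficiently under conditional independence [1], and under weak dependence with a margin and centered data [3]. Balcan, Blum and Yang [2] introduced the much weaker condition of expansion, but their learners must never be confidently wrong. Wang and Zhou [29] handle noise through exact empirical risk minimization, and their logarithmic label bound assumes that retraining does no harm outside the contention region. The self-training analysis of [30] assumes a global minimizer. We need none of these assumptions. Our noise condition, however, is imposed on the pair of views, whereas [29] imposes it on each view separately.

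Lu [22] and Karchmer [20] constructed tasks that are easy with two modalities and hard with one. Lu asked for a natural example and for a general sufficient condition. Theorems 2 and 6 supply both when the modalities are paired at random (Lu's model pairs them by a bijection).

Several of our tools have earlier sources. Boosting by descent on a sigmoid cost is due to Mason et al. [23], and boosting with two views appears in [8]. The fact that sigmoid gradients correlate with a Massart target is used in [16].

## 3 Preliminaries

Let $\mathcal D$ be a distribution of $(x,y)$, where $x=(x_1,x_2)\in X=X_1\times X_2$ and $y\in Y=\{-1,1\}$. Each view $v\in\{1,2\}$ has a target $c_v$ in a class $\mathcal H_v$ with size parameter $d$. We assume that $c_1(x_1)=c_2(x_2)$ almost surely, and call this value $c$. Put
$$m(x)=c\cdot \mathbf E[y\mid x],$$
and assume $m\ge0$. The risk of a classifier is $R(h)=\Pr[h\ne y]$, and $R^*=R(c)$. Then
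$$R(h)-R^*=\mathbf E[m\,\mathbf 1\{h\neq c\}]\le\Pr[h\ne c].\tag{1}$$
Applying (1) to the constant classifier $-j$ and to $h$, and subtracting, gives
$$\Pr[h=c=j]\ \ge\ \Pr[y=j]-R(h)\qquad(j\in Y).\tag{2}$$

The noise is *$\eta$-Massart* if $m\ge\beta:=1-2\eta>0$. It is *Tsybakov* if $\Pr[m\le t]\le C_0t^\lambda$ for all $t>0$, where $C_0\ge1$ and $\lambda>0$. In the Tsybakov case, every $\phi:X\to[0,1]$ satisfies
$$\mathbf E[m\phi]\ge C_1(\mathbf E\phi)^k,\qquad k=1+1/\lambda,\quad C_1=\tfrac12(2C_0)^{-1/\lambda}.\tag{3}$$
Indeed, $\mathbf E[m\phi]\ge t(\mathbf E\phi-C_0t^\lambda)$, and we take $t=(\mathbf E\phi/(2C_0))^{1/\lambda}$.

For a weight $\omega:X\to[0,1]$, let $\mathcal D_\omega$ have density proportional to $\omega$ with respect to $\mathcal D$. It is sampled by accepting $x$ with probability $\omega(x)$, and only accepted points need labels. Since $\omega$ does not depend on $y$, each view of $\mathcal D_\omega$ is $\eta$-Massart whenever $\mathcal D$ is.

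A *weak learner* for $\mathcal H_v$ receives $\beta$, $\delta$ and examples from any Massart distribution on $X_v\times Y$ with target in $\mathcal H_v$. With probability $1-\delta$ it returns $g:X_v\to[-1,1]$ with $\mathbf E[yg]\ge\gamma=1/\mathrm{poly}(d,1/\beta)$. Its running time is $\mathrm{poly}(d,1/\beta,\log\frac1\delta)$. Allowing real values changes nothing essential. The function $g$ is the average of $\mathrm{sign}(g-s)$ over $s\in[-1,1]$, so a threshold chosen on a sample retains half the advantage.

We set $\mathrm{sign}(0)=1$. Time counts operations on real numbers, including elementary functions, and algorithms know the parameters in our assumptions. We use two published results.

**Lemma 1** ([11]; for halfspaces also [17, Theorem 1.8]). *If $\mathcal H_v$ has a weak learner and the noise is $\eta$-Massart, then for every $\kappa>0$ a classifier on $X_v$ of risk at most $\eta+\kappa$ can be found with probability $1-\delta$ in time $\mathrm{poly}(d,1/\beta,1/\kappa,\log\frac1\delta)$.*

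**Lemma 2** ([17, Theorem 1.5], applied recursively to the subspace it returns). *Given $n$ nonzero points of $\mathbb R^{\bar d}$, a randomized $\mathrm{poly}(n,\bar d)$-time algorithm finds a subspace $V\neq0$ containing at least $n\dim V/\bar d$ of them, and an invertible linear map $A:V\to\mathbb R^{\dim V}$. Over the points $x$ lying in $V$, the vectors $Ax/\|Ax\|$ have second moment matrix at least $I/(2\dim V)$.*

## 4 $\alpha$-Expansion below a Risk Level

The Wang–Zhou inequality says that shared mistakes produce visible disagreement. It cannot hold for all classifiers, because two equal constants never disagree. We require it only below a given risk.

**Definition 1.** Let $0<\alpha\le1$ and $r\le1/2$. The distribution $\mathcal D$ is *$(\alpha,r)$-expanding* if all classifiers $h_v:X_v\to Y$ with $R(h_1),R(h_2)\le r$ satisfy
$$\Pr[h_1\ne h_2]\ \ge\ \alpha\Pr[h_1=h_2\ne c].\tag{4}$$

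This follows from the condition of [2] imposed within each class. Call $\mathcal D$ *class-wise $\alpha$-expanding* if, conditionally on either value of $c$, all $S_1\subseteq X_1$ and $S_2\subseteq X_2$ satisfy
$$\Pr[S_1\oplus S_2]\ge\alpha\min\{\Pr[S_1\cap S_2],\ \Pr[\overline{S_1}\cap\overline{S_2}]\}.$$
Here $S_v$ stands for the event $x_v\in S_v$, and $\oplus$ is symmetric difference.

For example, suppose the maximal correlation of the views within each class is at most $1-\alpha$. With $s_v=\Pr[S_v]$, we get
$$\Pr[S_1\oplus S_2]\ge\alpha\big(s_1(1-s_2)+s_2(1-s_1)\big)\ge\alpha\min\{s_1,1-s_1\},$$
which implies the condition. Conditional independence gives $\alpha=1$. At the other extreme, $(x_1,x_2)$ may be a random edge of a bounded-degree expander within each class, so that one view determines the other up to a few choices.

**Lemma 3.** *If $\mathcal D$ is class-wise $\alpha$-expanding and each label has probability at least $r+\kappa$, then $\mathcal D$ is $(\alpha\kappa/2,r)$-expanding.*

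**Proof.** Let $R(h_1),R(h_2)\le r$, $S_v=\{h_v\neq c_v\}$ and $\mu=\Pr[h_1\ne h_2]$. If the first term attains the minimum in both classes, summing over the classes gives (4).

Otherwise $\Pr[h_1=h_2=c=j]\le\mu/\alpha$ for some $j$, and so $\Pr[h_1=c=j]\le2\mu/\alpha$. By (2) this probability is at least $\kappa$. Hence $\mu\ge\alpha\kappa/2$, which suffices. $\square$

## 5 Learning with Two Views

Two obstacles must be avoided. Reweighting by the observed label can destroy the noise condition. Also, a hypothesis trained on contention points may be arbitrarily bad elsewhere. We handle both by descending the risk of a *random mixture* of the two views.

Fix $K\ge1$. For scores $F_v:X_v\to[-1,1]$, put $h_v=\mathrm{sign}\,F_v$ and
$$z_t=tF_1(x_1)+(1-t)F_2(x_2),\qquad \psi=\int_0^1\tanh(Kz_t)\,dt,\qquad L=\tfrac12\big(1-\mathbf E[y\psi]\big).$$
The quantity $L$ is the risk of a randomized classifier, so $L\ge R^*$. Define the weights
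$$\omega_1=\int_0^1t\,\mathrm{sech}^2(Kz_t)\,dt,\qquad\omega_2=\int_0^1(1-t)\,\mathrm{sech}^2(Kz_t)\,dt,\qquad\omega=\omega_1+\omega_2.$$
Define also a soft indicator of contention,
$$b=1-\tanh\Big(K\min_{0\le t\le1}|z_t|\Big).$$
These are elementary functions of $F_1$ and $F_2$. Write $W_v=\mathbf E\omega_v$, $W=W_1+W_2$ and $M=\mathbf Eb$.

When the views disagree, some mixture $z_t$ is zero. A contention point therefore keeps its weight, however confident the two views are.

**Lemma 4.** *Pointwise, $\mathbf 1\{h_1\ne h_2\}\le b\le4K\omega$ and $\omega_v\ge\omega/(16K)$. Moreover, $|L-R(h_v)|\le M$ for $v=1,2$.*

**Proof.** Let $t_0$ minimize $|z_t|$, and let $u=K|z_{t_0}|$. If $h_1\neq h_2$, then $u=0$ and $b=1$. If $h_1=h_2$, then $h_v\tanh(Kz_t)\ge\tanh u$ for all $t$. In both cases $|\psi-h_v|\le2b$, which gives $|L-R(h_v)|\le M$.

The interval $[0,1]$ contains an interval of length $1/2$ with endpoint $t_0$, and $z_t$ is $2$-Lipschitz in $t$. Hence
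$$\omega\ge\int_0^{1/2}\mathrm{sech}^2(u+2Ks)\,ds=\frac{b-\big(1-\tanh(u+K)\big)}{2K}\ge\frac b{4K}.$$
The last step uses $1-\tanh(u+K)\le2e^{-2K}e^{-2u}$ and $e^{-2u}\le b$.

Finally, let $\phi(t)=\mathrm{sech}^2(Kz_t)$ and $\ell=1/(4K)$. Since $|(\ln\phi)'|\le4K$, we have $\int_0^\ell\phi\le e\int_\ell^{2\ell}\phi$. Thus $\int_\ell^1\phi\ge\omega/4$, and $\omega_1\ge\ell\omega/4$. The bound for $\omega_2$ is symmetric. $\square$

> **Table 1: Boosting with two views**
>
> **Input:** a classifier $h^0:X_1\to Y$ and parameters $K,\gamma,a,\epsilon$.
>
> **Process:** Set $F_1=h^0$, $F_2=0$ and $\theta=\gamma/(32K)$. Repeat:
> 1. Estimate $M$ from unlabeled pairs. Stop if the estimate is at most $a\epsilon/4$.
> 2. For $v=1,2$, learn a weak hypothesis $g_v:X_v\to[-1,1]$ for $\mathcal D_{\omega_v}$.
> 3. For $v=1,2$, replace $F_v$ by $(1-\theta)F_v+\theta g_v$.
>
> **Output:** $h_1=\mathrm{sign}\,F_1$ and $h_2=\mathrm{sign}\,F_2$.

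Call a round *sound* if either it stops and $M\le a\epsilon/2$, or it continues, $M\ge a\epsilon/8$, and
$$\mathbf E\big[y(\omega_1g_1+\omega_2g_2)\big]\ge\gamma W.\tag{5}$$

**Theorem 1.** *Let $\mathcal D$ be $(\alpha,r)$-expanding, and let $R(h^0)\le r-\kappa$ with $\kappa>0$. For $\gamma,\epsilon\in(0,1]$, put*
$$a=\min\{\alpha,\kappa\},\qquad\Lambda=\ln\frac{1024}{a\gamma^2\epsilon},$$
*and take any $K\ge\max\{4\Lambda/\gamma,\,1/\kappa\}$. If its rounds are sound, the algorithm in Table 1 stops within*
$$T=2+\frac{3072\,K\,(\Lambda+\ln 8K)}{a\gamma^2}$$
*rounds, and its outputs satisfy $\Pr[h_v\ne c]\le\epsilon$ for $v=1,2$.*

**Proof.** *Each update lowers $L$.* Put $\tau=a\epsilon/(32K)$. In a round that continues, Lemma 4 gives $W\ge\tau$. The update adds to $Kz_t$ the quantity
$$s_t=\frac\gamma{32}\big(tg_1+(1-t)g_2-z_t\big),\qquad|s_t|\le\frac\gamma{16}.$$
We have $|\tanh''|\le2\,\mathrm{sech}^2$ and $\mathrm{sech}^2(u+s)\le e^{2|s|}\mathrm{sech}^2u$. So for $|s|\le1/4$, Taylor's theorem gives
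$$|\tanh(u+s)-\tanh u-s\,\mathrm{sech}^2u|\le2s^2\,\mathrm{sech}^2u.$$
By (5), the update therefore increases $\mathbf E[y\psi]$ by at least
$$\frac\gamma{32}\Big(\gamma W-\mathbf E\int_0^1|z_t|\,\mathrm{sech}^2(Kz_t)\,dt\Big)-\frac{\gamma^2}{128}W.\tag{6}$$
Split the integral according to whether $|z_t|\le\gamma/4$. Its expectation is at most $\gamma W/4+4e^{-K\gamma/2}$.

Since $Ke^{-K\gamma/4}\le2/\gamma$ and $e^{-K\gamma/4}\le e^{-\Lambda}$, we have
$$4e^{-K\gamma/2}\le\frac{a\gamma\epsilon}{128K}=\frac{\gamma\tau}4\le\frac{\gamma W}4.$$
So (6) is at least $\gamma^2W/128$, and the new value $L'$ satisfies
$$L'\le L-\gamma^2W/256.\tag{7}$$

*Expansion remains applicable.* Initially $\psi=h^0\,(\ln\cosh K)/K$. Since $\ln\cosh K\ge K-\ln2$, the initial value satisfies $L\le R(h^0)+1/(2K)\le r-\kappa/2$. By (7) this bound persists.

Whenever $M\le\kappa/2$, Lemma 4 then gives $R(h_1),R(h_2)\le r$. So (4) yields
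$$\Pr[h_v\ne c]\le\Pr[h_1\ne h_2]+\Pr[h_1=h_2\ne c]\le2M/\alpha.\tag{8}$$
When the algorithm stops, $M\le a\epsilon/2\le\kappa/2$, and (8) proves the accuracy claim.

*The excess risk contracts.* If $M\le\kappa/2$, then (1), (8) and Lemma 4 give $L-R^*\le3M/\alpha$. Otherwise $L-R^*\le1\le2M/\kappa$. In both cases
$$L-R^*\le3M/a\le12KW/a.$$
Together with (7), this shows that after $i$ updates
$$L-R^*\le\exp\big(-ia\gamma^2/(3072K)\big).$$
Because $L'\ge R^*$, a further update requires $L-R^*\ge\gamma^2\tau/256=e^{-\Lambda}/(8K)$. The bound on $T$ follows. $\square$

The proof uses (4) only for the pairs that the algorithm visits. Each output depends on one view, so the other view is needed only during training. In particular, $x_2$ may be a class-preserving random augmentation of $x_1$. In that case the joint noise condition is just the noise condition on $x_1$.

### 5.1 The Situation Where the Noise Is Bounded

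**Theorem 2.** *Suppose that $\mathcal H_1$ and $\mathcal H_2$ have weak learners, the noise is $\eta$-Massart, and $\mathcal D$ is $(\alpha,\eta+\kappa)$-expanding with $\kappa>0$. With probability $1-\delta$, classifiers $h_v:X_v\to Y$ with $\Pr[h_v\ne c]\le\epsilon$ can be found in time $\mathrm{poly}(d,1/\alpha,1/\kappa,1/\epsilon,\log\frac1\delta)$. The number of labels requested is*
$$\mathrm{poly}\big(d,1/\alpha,1/\kappa,\log\tfrac1\delta\big)\cdot\widetilde O\big(\log^2\tfrac1\epsilon\big),$$
*where $\widetilde O$ hides powers of $\log\log\frac1\epsilon$.*

**Proof.** Since $\eta+\kappa\le1/2$, we have $\beta\ge2\kappa$. Lemma 1 supplies $h^0$ with $R(h^0)\le\eta+\kappa/2$, at a cost independent of $\epsilon$.

Run Table 1 with $\kappa/2$ in place of $\kappa$, with $\gamma$ the smaller advantage of the two weak learners, and with the smallest permitted $K$. Then $T=\mathrm{poly}(d,1/\alpha,1/\kappa)\log^2(2/\epsilon)$.

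By the Chernoff bound, $O(\log(T/\delta)/(a\epsilon))$ unlabeled pairs make step 1 correct except with probability $O(\delta/T)$. Each $\mathcal D_{\omega_v}$ is $\eta$-Massart. So, except with probability $O(\delta/T)$, the weak learners give $\mathbf E[y\omega_vg_v]\ge\gamma W_v$, and (5) holds.

By Lemma 4, the acceptance probability is $W_v\ge a\epsilon/(512K^2)$, so sampling takes polynomial time. After the initial step, labels are used only in the at most $2T$ calls to the weak learners. A union bound and Theorem 1 finish the proof. $\square$

For halfspaces we use a simple weak learner, based on the Forster transform as in [15]. We allow the transform and the labels to come from different weights, which will be needed in Section 5.2.

**Lemma 5.** *Let $c_v$ be a halfspace on $\mathbb R^d$, let $\bar d=d+1$, and let $w,w':X\to[0,1]$ be weights. Draw $\mathrm{poly}(d,\log\frac1\delta)$ unlabeled examples from $\mathcal D_{w'}$ and $O(\zeta^{-2}\log\frac2\delta)$ labeled examples from $\mathcal D_w$. In polynomial time one can compute $g:X_v\to[-1,1]$ such that, with probability $1-\delta$, some $q:X_v\to[0,1]$ satisfies*
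$$\mathbf E[w'q]\ge\frac{\mathbf Ew'}{4\bar d}\qquad\text{and}\qquad\mathbf E[wyg]\ge\mathbf E[wmq]-2\zeta\,\mathbf Ew.$$

**Proof.** Put $\bar x=(x_v,1)$ and apply Lemma 2 to the unlabeled sample. Let $f(x_v)=A\bar x/\|A\bar x\|$ if $\bar x\in V$, and let $f(x_v)=0$ otherwise. For every unit vector $u$, the sample mean of $\langle u,f\rangle^2$ is at least $1/(2\bar d)$.

For any $V,A,u$ and $s\ge0$, the set $\{\langle u,f\rangle^2>s\}$ is defined by two quadratic inequalities. These sets therefore have VC dimension $O(d^2)$. With polynomially many examples, all their frequencies are accurate to within $1/(4\bar d)$. Integrating over $s\in[0,1]$ shows that $\langle u,f\rangle^2$ has mean at least $1/(4\bar d)$ under $\mathcal D_{w'}$.

Write $c_v=\mathrm{sign}\langle\xi,\bar x\rangle$. If $\xi\perp V$, then $c_v=1$ whenever $\bar x\in V$, and we replace $\xi$ by the last coordinate vector. Now $\langle\xi,\cdot\rangle$ is a nonzero functional on $V$. It is a positive multiple of $\langle u^*,A\,\cdot\rangle$ for some unit vector $u^*$. Set
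$$q=c_v\langle u^*,f\rangle=|\langle u^*,f\rangle|.$$
Since $q\ge\langle u^*,f\rangle^2$, the first inequality holds.

Let $\mu$ be the mean of $yf$ under $\mathcal D_w$. Then $\|\mu\|\ge\langle u^*,\mu\rangle=\mathbf E[wmq]/\mathbf Ew$. Since $\|f\|\le1$, the variance bound and McDiarmid's inequality show that the sample mean $\hat\mu$ is within $\zeta$ of $\mu$. So $g=\langle\hat\mu/\|\hat\mu\|,f\rangle$, taken to be $0$ if $\hat\mu=0$, has advantage at least $\|\mu\|-2\zeta$ under $\mathcal D_w$. $\square$

**Corollary 1.** *Let both targets be halfspaces on $\mathbb R^d$ and let the noise be $\eta$-Massart. Suppose that $\mathcal D$ is class-wise $\alpha$-expanding and that each label has probability at least $\eta+\kappa$. Then the conclusions of Theorem 2 hold.*

**Proof.** Lemma 5 with $w=w'$ and $\zeta=\beta/(16\bar d)$ gives a weak learner with $\gamma=\beta/(8\bar d)$. By Lemma 3, $\mathcal D$ is $(\alpha\kappa/4,\eta+\kappa/2)$-expanding. $\square$

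### 5.2 The Situation Where the Noise Is Unbounded

Under Tsybakov noise, the available advantage $\gamma$ shrinks with the mass of the weights. That mass can be of order $1/K$, while Theorem 1 needs $K\gamma$ to be large. A direct application is therefore circular for small $\lambda$. We avoid this by computing a second Forster transform on the contention region, whose mass has a lower bound independent of $K$.

**Theorem 3.** *Let both targets be halfspaces on $\mathbb R^d$, and let the noise be Tsybakov with fixed $C_0$ and $\lambda>0$. Suppose that $\mathcal D$ is $(\alpha,r)$-expanding and that $h^0:X_1\to Y$ with $R(h^0)\le r-\kappa$ is given. With probability $1-\delta$, classifiers $h_v:X_v\to Y$ with $\Pr[h_v\ne c]\le\epsilon$ can be found in time $\mathrm{poly}(d,1/\alpha,1/\kappa,1/\epsilon,\log\frac1\delta)$.*

**Proof.** Consider a round with $M\ge a\epsilon/8$. Put $b_v=b\,\omega_v/\omega$ and $M_v=\mathbf Eb_v$, so that $M_1+M_2=M$. Lemma 4 gives $\omega_v\ge b_v/(4K)$ and $M_v\ge M/(16K)$.

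In view $v$, apply Lemma 5 twice with $w=\omega_v$, once with $w'=\omega_v$ and once with $w'=b_v$. Let $g_v$ be the average of the two outputs. By (3),
$$\mathbf E[y\omega_vg_v]\ge\frac{C_1}{2(4\bar d)^k}\Big(W_v^k+\frac{M_v^k}{4K}\Big)-2\zeta W_v.$$
Sum over $v$ and use convexity. Then apply the inequality $P+Q\ge P^{1/k}Q^{1-1/k}$:
$$\begin{aligned}\mathbf E[y(\omega_1g_1+\omega_2g_2)]&\ge\frac{C_1}{(8\bar d)^k}\Big(W^k+\frac{M^k}{4K}\Big)-2\zeta W\\&\ge\big(\Gamma\,(4K)^{1/k-1}-2\zeta\big)W,\end{aligned}$$
where $\Gamma=C_1(8\bar d)^{-k}(a\epsilon/8)^{k-1}$. Thus (5) holds with $\gamma=\frac12\Gamma(4K)^{1/k-1}$ and $\zeta=\gamma/2$.

Choose $4K=\big(C/(\Gamma^2a\epsilon)\big)^k$. Then
$$K\gamma=\frac{C}{8\Gamma a\epsilon},\qquad\Lambda=O\Big(k\ln\frac{C}{\Gamma a\epsilon}\Big).$$
For a sufficiently large constant $C=C(k)$, both $K\ge4\Lambda/\gamma$ and $K\ge1/\kappa$ hold.

The quantities $K$, $1/\gamma$, $T$, $1/W_v$ and $1/M_v$ are all polynomially bounded. As in Theorem 2, all rounds are sound with probability $1-\delta$, and Theorem 1 applies. $\square$

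**Corollary 2.** *For the targets and noise of Theorem 3, suppose that $\mathcal D$ is class-wise $\alpha$-expanding and $\Pr[y=1]=1/2$. Then no initial classifier is needed, and the time is $\mathrm{poly}(d,1/\alpha,1/\epsilon,\log\frac1\delta)$.*

**Proof.** Lemma 5 with $w=w'=1$, together with (3), gives advantage $\gamma_0=\frac12C_1(4\bar d)^{-k}$. Thresholding gives $h^0$ with $R(h^0)\le\frac12-\frac{\gamma_0}4$. Apply Lemma 3 and Theorem 3 with $\kappa=\gamma_0/8$ and $r=\frac12-\kappa$. $\square$

## 6 Learning without a Second View

We now consider ordinary examples $(x,y)$ with $x\sim N(0,I_d)$. Let $\mathcal P$ be the space of polynomials $x^\top Ax+a_0$, where $A$ is symmetric and possibly indefinite. Give it the inner product $\langle p,q\rangle=\mathbf E[pq]$. The target is $c=\mathrm{sign}\,p^*$ for a unit $p^*\in\mathcal P$. This class includes all origin-centered ellipsoids and hyperboloids.

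We use the Carbery–Wright inequality [5]: for an absolute constant $C_*\ge1$, every unit $p\in\mathcal P$ satisfies
$$\Pr[|p|\le s]\le C_*\sqrt s.\tag{9}$$

In the analysis, two independent points of the same class play the role of the two views. Up to reflection through the origin, they are joined by an arc inside that class. If a classifier disagrees on them, its boundary crosses the arc. The next lemma turns this into an expansion inequality by the rotation argument of Maurey and Pisier [27].

**Lemma 6.** *Let $x,x'$ be independent standard Gaussian vectors, and let $f$ be even and continuously differentiable. Then*
$$\mathbf E\Big[\mathbf 1\{c(x)=c(x')\}\,\min\{|p^*(x)|,|p^*(x')|\}\,|f(x)-f(x')|\Big]\le\pi\,\mathbf E\big[|p^*|\,\|\nabla f\|\big].$$

**Proof.** For $t\in[0,\pi/2]$, let $x_t^\pm=x\cos t\pm x'\sin t$. Then
$$p^*(x_t^\pm)=\cos^2t\;p^*(x)+\sin^2t\;p^*(x')\pm\sin2t\;x^\top Ax'.$$
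Suppose $c(x)=c(x')$. For one choice of sign, the last term is zero or has the same sign as the other two. Along that arc, $|p^*|\ge\min\{|p^*(x)|,|p^*(x')|\}$.

Since $f(-x')=f(x')$, the quantity inside the left expectation is at most
$$\sum_\pm\int_0^{\pi/2}|p^*(x_t^\pm)|\,\big|\nabla f(x_t^\pm)\cdot\dot x_t^\pm\big|\,dt.$$
For each $t$ and each sign, $x_t^\pm$ and $\dot x_t^\pm$ are independent standard Gaussian vectors. Each integrand therefore has expectation at most $\mathbf E[|p^*|\|\nabla f\|]$. $\square$

As in Section 5, we now weight the labels by a function concentrated where the current classifier is undecided.

**Lemma 7.** *There are absolute constants $C_2,C_3>0$ with the following property. Let the noise be $\eta$-Massart, let $p\in\mathcal P$ be a unit polynomial, and let $h=\mathrm{sign}\,p$. Suppose that $\Pr[h\ne c]\ge\epsilon$ and that $\Pr[h=c=j]\ge\vartheta$ for both $j\in Y$. For $0<\Delta\le C_2\beta(\epsilon\vartheta)^3$ and $K=C_3\Delta^{-4}$, the variable $U=y\,\|\nabla\tanh(Kp(x))\|$ satisfies*
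$$\mathbf E[Up^*]\ge2\Delta\qquad\text{and}\qquad\mathbf E[Up]\le\Delta/4.\tag{10}$$

**Proof.** Let $f=\tanh(Kp)$ and $s=(\epsilon\vartheta/(8C_*))^2$. For suitable constants, $K\ge1/s$.

With probability at least $\epsilon\vartheta$, the points $x,x'$ have the same class and $h$ is wrong at $x$ but right at $x'$. By (9), with probability at least $\epsilon\vartheta/2$ this happens and, in addition, $|p|$ and $|p^*|$ exceed $s$ at both points. Then $|f(x)-f(x')|\ge2\tanh1>1$. Lemma 6 gives
$$\mathbf E[Up^*]=\mathbf E\big[m\,|p^*|\,\|\nabla f\|\big]\ge\frac{\beta s\epsilon\vartheta}{2\pi}\ge2\Delta.$$

A unit polynomial of degree two has $\mathbf E\|\nabla p\|^2\le2$. By the Cauchy–Schwarz inequality,
$$\mathbf E[Up]^2\le2\,\mathbf E\big[(Kp)^2\,\mathrm{sech}^4(Kp)\big].$$
Split the right side over the events $i-1\le|Kp|<i$ for $i\ge1$. By (9), the $i$-th event has probability at most $C_*\sqrt{i/K}$, and on it the integrand is $O(i^2e^{-4i})$. Hence $|\mathbf E[Up]|=O(K^{-1/4})$, which is at most $\Delta/4$ for large $C_3$. $\square$

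For a square-integrable variable $U(x,y)$, let $\Pi U\in\mathcal P$ be its projection, so that $\langle\Pi U,q\rangle=\mathbf E[Uq]$ for all $q\in\mathcal P$.

> **Table 2: Learning a centered quadric from one view**
>
> **Process:** Set $P=0$. Repeat for a fixed polynomial number of rounds:
> 1. Let $p=P/\|P\|$, or $p=1$ if $P=0$. Store $h=\mathrm{sign}\,p$.
> 2. Test whether $h$ is *far*. If so, use the coarse variable $U$. The test and this variable are specified in the proof below. Otherwise use $U$ from Lemma 7.
> 3. Estimate $\Pi U$ to within $\Delta/4$, and add the estimate to $P$.
>
> **Output:** the stored classifier with the least risk on a fresh sample.

**Theorem 4.** *Let $x\sim N(0,I_d)$, let the target be $\mathrm{sign}\,p^*$ with $p^*\in\mathcal P$, and let the noise be $\eta$-Massart. With probability $1-\delta$, one can find $p\in\mathcal P$ with $R(\mathrm{sign}\,p)\le R^*+\epsilon$ within the following times.*

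*(a) If each label has probability at least $\eta+\kappa$, the time is $\mathrm{poly}(d,1/\kappa,1/\epsilon,\log\frac1\delta)$.*

*(b) If each value of $c$ has probability at least $\rho$, the time is $\big(d^{\mathrm{poly}(1/(\beta\rho))}+\mathrm{poly}(d/(\beta\rho\epsilon))\big)\,\mathrm{polylog}\frac1\delta$.*

**Proof.** We show that (10) holds in every round with $\Pr[h\ne c]\ge\epsilon$, for one inverse-polynomial $\Delta$.

**Case (a).** Here $\beta\ge2\kappa$. Estimate $R(h)$ to within $\kappa/8$, and call $h$ far if the estimate exceeds $\eta+5\kappa/8$. If $h$ is not far, then $R(h)\le\eta+3\kappa/4$. By (2), Lemma 7 applies with $\vartheta=\kappa/4$.

If $h$ is far, then $\mathbf E[yh]\le\beta-\kappa$. We use the margin-reweighted update of [6, 18]:
$$U=\frac{y-\beta'h}{\max\{|p|,\sigma\}},\qquad\beta'=\beta-\frac\kappa2,\quad\sigma=\Big(\frac\kappa{4C_*}\Big)^2.$$
By (9),
$$\mathbf E[Up]=\mathbf E\big[(yh-\beta')\min\{1,|p|/\sigma\}\big]\le-\kappa/2+2\Pr[|p|<\sigma]\le0.$$
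Also $\mathbf E[Up^*]\ge\frac\kappa2\,\mathbf E\big[|p^*|/\max\{|p|,\sigma\}\big]$. This is $\Omega(\kappa)$, because with probability at least $1/2$ both $|p|\le2$ and $|p^*|\ge(4C_*)^{-2}$.

**Case (b).** Degree-two polynomial threshold functions are agnostically learnable under the Gaussian to excess risk $\xi$ in time $d^{\mathrm{poly}(1/\xi)}$ [21, 19]. Run that learner once with $\xi=c_0\beta\rho^6$, for a small absolute constant $c_0$. By (1), its output satisfies $\Pr[h^0\ne c]\le c_0\rho^6$.

Estimate $\Pr[h\ne h^0]$ to within $\rho/16$, and call $h$ far if the estimate exceeds $\rho/4$. If $h$ is not far, then $\Pr[h\neq c]\le\rho/2$, and Lemma 7 applies with $\vartheta=\rho/2$.

If $h$ is far, then $\Pr[h\ne c]\ge\rho/8$. Take $U=h^0-h$, as in reconstruction from Chow parameters [9]. Then $Up\le0$ pointwise. By (9) and the Cauchy–Schwarz inequality,
$$\mathbf E[Up^*]\ge2\,\mathbf E\big[|p^*|\mathbf 1\{h\ne c\}\big]-2\sqrt{c_0}\,\rho^3=\Omega(\rho^3).$$

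**Convergence.** In each case, fix an inverse-polynomial $\Delta$ small enough for both choices of $U$. The space $\mathcal P$ has dimension $O(d^2)$. In its orthonormal Hermite basis, the coordinates of $\Pi U$ are means of variables with variance $\mathrm{poly}(1/\Delta)$. So polynomially many examples implement step 3, using medians of means.

Each estimate $G$ then satisfies
$$\langle G,p^*\rangle\ge\Delta,\qquad\langle G,p\rangle\le\Delta/2,\qquad\|G\|\le B=\mathrm{poly}(1/\Delta).$$
For $P\ne0$, we have $\|P+G\|\le\|P\|+\Delta/2+B^2/(2\|P\|)$. The increment is thus at most $3\Delta/4$ once $\|P\|\ge2B^2/\Delta$. If the first $i$ rounds all have $\Pr[h\ne c]\ge\epsilon$, then
$$i\Delta\le\langle P,p^*\rangle\le\|P\|\le2B^2/\Delta+B+3i\Delta/4.$$
This forces $i\le12B^2/\Delta^2$. So after polynomially many rounds, some stored $h$ has $R(h)\le R^*+\epsilon$. Validation loses at most another $\epsilon$. Rescaling $\epsilon$ and taking a union bound complete the proof. $\square$

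Part (a) cannot be extended to all quadrics by a statistical query algorithm. Multiplying the label of a biased halfspace by the sign of a new Gaussian coordinate gives a non-centered quadric with balanced labels. The $d^{\Omega(\log(1/\epsilon))}$ lower bound of [13] then applies.

## 7 Lower Bounds

We first show that the level $r>\eta$ in Theorem 2 is sharp for black-box methods.

A *booster with budget $n$* receives $n$ labeled examples, makes $n$ oracle calls, and outputs a classifier on $X$. Its computation is unrestricted. A call specifies a view $v$ and a weight $w:X\times Y\to[0,1]$, which may now depend on the label. The call is *legal* if $\mathbf Ew\ge1/n$ and $c_v\,\mathbf E[wy\mid x_v]\ge0$ almost surely.

A *$\gamma$-oracle* answers every legal call with some $g:X_v\to Y$ such that
$$\mathbf E[wyg]\ge\min\{\gamma\,\mathbf Ew,\ \mathbf E[wyc_v]\}.$$
In Theorem 2, the number of calls and the number of examples used outside the weak learners are independent of the domain. The following construction adapts the hidden noisy set of [11] to two independent views.

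**Theorem 5.** *Let $0<r<\eta<1/2$, $\gamma=(\eta-r)/4$ and $0<\nu\le\gamma$. For every booster whose budget is independent of the domain, there are a $\gamma$-oracle and an $\eta$-Massart, $(\gamma,r)$-expanding distribution with $R^*\le\nu$ on which the output has risk above $r$ with probability at least $0.99$.*

**Proof.** Let each view have $3N$ points. Partition each view independently and uniformly at random into three blocks of size $N$, with types $-$, $+$ and $*$.

Draw $c=-1$ with probability $p=(r+\eta)/2$. If $c=-1$, both views have type $-$. If $c=1$, each view independently has type $*$ with probability $\nu$, and type $+$ otherwise. Draw each $x_v$ uniformly from its block. If some view has type $*$, flip the label with probability $\eta$. Otherwise leave it unchanged.

Then $R^*\le\nu$, and $p':=\Pr[y=-1]=p+R^*$ lies in $[r+2\gamma,\ \eta-\gamma]$. The views are conditionally independent, so Lemma 3 gives $(\gamma,r)$-expansion.

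The oracle returns the constant $+1$ whenever this is permitted, and returns $c_v$ otherwise. Consider first the run in which all answers are $+1$. Fix the booster's coins, its examples and their types. Its weights and its output are now fixed functions. The two partitions remain independent and uniform, subject to the types of at most $n$ points each.

For a fixed $[0,1]$-valued function on $X$, its average over a product of two blocks differs from its average over $X$ by $O(n/N+N^{-1/2})$ in expectation. This follows from the variance bound for sampling without replacement, applied to one view at a time. So, as $N\to\infty$, with probability $1-o(1)$ all these differences are $o(1)$ for the output and for every $w(\cdot,\pm1)$ in the run.

Consider a legal call. Let $w_\pm$ be the uniform averages of $w(\cdot,\pm1)$, and put $P=(1-p')w_+$ and $Q=p'w_-$. Then
$$\mathbf Ew=P+Q+o(1),\qquad\mathbf E[wy]=P-Q+o(1).$$
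Legality, averaged over the block of type $*$, gives $(1-\eta)w_+\ge\eta w_--o(1)$. Therefore
$$P-Q\ge\frac{\eta-p'}{\eta(1-p')+p'(1-\eta)}(P+Q)-o(1)\ge2\gamma(P+Q)-o(1),$$
because the denominator is at most $1/2$. Since $\mathbf Ew\ge1/n$, the answer $+1$ is permitted for large $N$.

Thus the actual run coincides with the run just considered. Its output has risk at least $\min\{p',1-p'\}-o(1)>r$. Averaging over the partitions gives one fixed distribution with the required property. $\square$

Next we show that the distributions in Corollary 1 can be hard from either view alone. We use the following result of [14], which holds under their subexponential LWE assumption. There are constants $\eta_0<1/2$ and $e_0>0$ such that no polynomial-time algorithm attains risk below $e_0$ for all $\eta_0$-Massart halfspaces on $\mathbb R^d$ with $R^*\le2^{-\sqrt{\log d}}$.

**Theorem 6.** *Under this assumption there is a constant $\eta<1/2$ with the following property. Consider two-view halfspace distributions that are $\eta$-Massart and class-wise $1$-expanding, with balanced labels and $R^*=o(1)$. No polynomial-time algorithm trained on one view attains risk below $e_0/2$ on all of them. Training on both views gives risk $R^*+\epsilon$ in each view in polynomial time.*

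**Proof.** The last sentence follows from Corollary 1. For the lower bound, take a single-view distribution from [14], with Bayes error $\nu$. We may assume that the target hyperplane has no mass, by shifting its threshold and deleting a set of arbitrarily small probability.

Replace $(x,y)$ by $(s\cdot(x,1),\,sy)$, where $s$ is a uniform sign. The new target is a homogeneous halfspace. Its value $c$ is uniform and independent of the flip $\xi=yc$.

Draw $c$ uniformly, and draw $(x_1,\xi_1)$ and $(x_2,\xi_2)$ independently from this distribution conditioned on $c$. Set $y=c\,\xi_1\xi_2$. Then $m\ge(1-2\eta_0)^2$, the labels are balanced, $R^*\le2\nu$, and the views are conditionally independent.

Either view alone is the symmetrized distribution with its labels flipped independently at rate $\nu$. Suppose a learner using $n$ examples attains risk below $e_0/2$ on it. Simulate its input from the original examples, once for each flip rate in a grid of spacing $1/(100n)$. One of these inputs is within total variation distance $1/100$ of the correct input.

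From a successful output $h$, one of the two classifiers $x\mapsto s\,h(s\cdot(x,1))$, for $s=\pm1$, has risk below $e_0/2+\nu$ on the original distribution. Repetition and validation then give risk below $e_0$ in polynomial time, which contradicts [14]. $\square$

These particular instances have conditionally independent views, so the method of [1] also applies to them. Theorems 2 and 3 show that the benefit of the second view needs only expansion, and Theorem 2 extends it to every weakly learnable class.

## 8 Conclusion

Expansion was introduced to save labels, and we have shown that it also removes a computational barrier. With two views, expansion up to any risk level above $\eta$ turns weak Massart learning into Bayes-optimal learning in polynomial time, and no level below $\eta$ suffices for black-box boosting. With one view, the geometry of centered quadrics supplies the needed expansion.

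We have not optimized the polynomial exponents. It remains open whether a noise condition on each view separately suffices, whether Theorem 5 has a computational analogue for halfspaces, and whether Theorem 4 extends to Tsybakov noise.
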